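# ON THE VALUE OF PERIODIC COST REPORTS IN THE CONTROL OF A PARTIALLY OBSERVED MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov chain with known, strictly positive controlled transition matrices is observed through indicators in Gaussian noise, and the exact accumulated cost is reported every $T$ steps. We ask by how much the reports lower the optimal average cost. For a finite control set, under a condition satisfied by an open dense set of costs, the gain is $G/T+O(T^{-2})$. The constant $G$ can be positive only if some never optimal control has a cost difference outside the additive group generated by the cost differences of the optimal controls. If there is no such control, the gain is $(\kappa+o(1))/T^2$ with an explicit $\kappa$. When, in addition, the matrices are invertible and no constant control is optimal, $\kappa$ is positive, and adding a suitable strictly dominated control raises the order to $1/T$. On a compact control set where the cost differences are nowhere locally constant, the reports are worth exactly as much as periodic disclosure of the state path.

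2020 *Mathematics Subject Classification*: Primary 93E20, 93E11; Secondary 90C40, 60F05.

*Key words and phrases*: partial observation, average cost, value of information, filtering, local limit theorem.

**1. Introduction.** Let $x_k$, $k\ge0$, be a Markov chain on $E=\{1,\dots,s\}$, $s\ge2$, whose transition matrix $P^v$ depends continuously on a control $v$ from a compact metric space $V$. The controller sees

$$y_k=h_{x_k}e_{x_k}+\xi_k,\tag{1}$$

where the $e_i$ are the unit vectors of $\mathbb R^s$, all $h_i\neq0$, and the $\xi_k$ are independent standard normal vectors. For continuous costs $c(i,\cdot)$, the criterion is

$$\limsup_{n\to\infty}n^{-1}\,\mathbf E\sum_{k<n}c(x_k,v_k).\tag{2}$$

We write $\lambda$ for its infimum over controls adapted to $\mathcal Y_k=\sigma\{y_0,\dots,y_k\}$. The word "optimal" refers to this problem unless stated otherwise.

Di Masi and Stettner [5] constructed an adaptive control for this model when the matrices depend on an unknown parameter. Their controller has a second source of information: at each time $mT$ it is told the number

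$$\sum_{k<mT}c(x_k,v_k).\tag{3}$$

They use these reports to rank finitely many controls, and they compare the outcome with $\lambda$. But a report is also an observation of the hidden chain, and can be useful even when the parameter is known. Let $\lambda_T$ be the infimum of (2), with known matrices, over controls that use both (1) and (3). This is the optimal value for the information assumed in [5]. How large is $\lambda-\lambda_T$?

The first of the following assumptions is in force throughout, the second in Sections 3 and 4.

(A.1) $P^v(i,j)\ge\beta>0$ for all $v,i,j$.

(A.2) $V$ is finite, and every control that attains the minimum in the Bellman equation (6) at some point of the simplex is the only minimizer at some point.

Since the chain forgets its past geometrically fast, one expects a gain of order one per report, that is, $\lambda-\lambda_T$ of order $1/T$. This is correct for some costs and wrong by a factor $T$ for others, and the distinction involves their arithmetic.

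Section 2 reduces the question to one period, and shows that for finite $V$ condition (A.2) holds on an open dense set of costs. Let $\Lambda$ be the additive group generated by the differences $c(i,v)-c(j,v)$ of the controls that are optimal somewhere. Call a control *marked* if one of its differences lies outside $\Lambda$. In Section 3 we prove that $\lambda-\lambda_T=G/T+O(T^{-2})$, where $G$ is the limiting value of a problem in which the report is read only modulo $\Lambda$. In Section 4 we compute $\kappa=\lim T^2(\lambda-\lambda_T)$ when no control is marked. For invertible matrices we deduce that the gain is zero, of exact order $T^{-1}$, or of exact order $T^{-2}$. Section 5 treats cost differences that are nowhere locally constant on $V$.

We know of no earlier study of $\lambda_T$. Rewards observed at every step were used for filtering in [8], and aggregated rewards were used for learning in [7]. Bounds for perturbations of a memoryless observation channel are given in [3], whereas (3) depends on the whole path. That a little information may have only second order value goes back to [10], and the weak influence of a sum on a few of its terms is quantified in [4]. Local limit theorems for inhomogeneous chains, with their arithmetic obstructions, are the subject of [6]. Here the controller can create such an obstruction, and the estimates must hold for all controls.

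We borrow the backward description of the conditional chain [2], the extraction of a Bernoulli part [9], and the exchange of pieces of two independent copies [13]. Section 5 adapts the device of coding information in small changes of a continuous control [1], [11].

**2. Reduction to a single period.** Let $S$ be the simplex of probability vectors on $E$ and $S_\beta=\{q\in S:\min_i q_i\ge\beta\}$. The initial law $q$ is taken in $S_\beta$, which contains every law after one step. We write $|\cdot|$ for the $\ell^1$ norm, $\circ$ for the coordinatewise product, and $\operatorname{osc}=\sup-\inf$. Constants $C$ depend only on the model.

For a $\mathcal Y_k$-adapted control $\sigma$, the laws $q_k$ and $\pi_k$ of $x_k$ given $\mathcal Y_{k-1}$ and $\mathcal Y_k$ satisfy

$$\pi_k=\frac{q_k\circ Z(y_k)}{|q_k\circ Z(y_k)|},\qquad q_{k+1}=\pi_kP^{v_k},\qquad Z_i(y)=e^{h_iy^i-h_i^2/2}.\tag{4}$$

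Let $\Pi(q_k,\cdot)$ be the law of $\pi_k$ given $\mathcal Y_{k-1}$. Under this law the log-odds are a mixture of Gaussian vectors with bounded means and one nonsingular covariance. Hence, for $q\in S_\beta$, the density of $\Pi(q,\cdot)$ lies between two fixed positive integrable functions (cf. [5, Proposition 1]). In particular there is $\theta\in[1-\beta,1)$ such that

$$\operatorname{osc}_{S_\beta}\Pi\varphi\le\theta\operatorname{osc}_S\varphi\tag{5}$$

for bounded Borel $\varphi$. By [5, Corollary 1], the equation

$$w(\nu)+\lambda=\min_vQ(\nu,v),\qquad Q(\nu,v)=\sum_i\nu_ic(i,v)+W(\nu P^v),\qquad W=\Pi w,\tag{6}$$

has a continuous solution $w$ on $S$ and a Borel minimizer $u$. Put $g=Q-w-\lambda\ge0$, $g_k=g(\pi_k,v_k)$ and $D=\mathbf E\sum_{k<n}g_k$. Summing (6) gives

$$\mathbf E\sum_{k<n}c(x_k,v_k)=n\lambda+W(q)-\mathbf EW(q_n)+D.\tag{7}$$

Extend $w$ and $W$ to $\mathbb R^s_+$ as functions homogeneous of degree one. Set $H=-\nabla^2W$ and $K=\operatorname{osc}_{S_\beta}W$.

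**Lemma 1.** (i) *$W$ is concave, and real analytic on the open orthant.*

(ii) *$W$ is linear if and only if a constant control is optimal.*

(iii) *The space $\mathcal N=\{m\in\mathbb R^s:H(q)(q\circ m)=0\}$ is the same for all positive $q$, and contains the constant vectors.*

(iv) *For finite $V$ and given $P^v$, $h_i$, condition* (A.2) *holds on an open dense set of costs.*

**Proof.** (i) For homogeneous $\varphi$ we have $\Pi\varphi(q)=\mathbf E\varphi(q\circ Z)$ with $Z=Z(\xi_0)$. Thus value iteration preserves concavity, and by (5) it converges to $w$ modulo constants. In the coordinates $\log q_i$, the function $W$ is a Gaussian convolution of a function of exponential growth, hence analytic.

(ii) We have $W(e_i)=w(e_i)$ and $w(z)\ge\sum_iz_iw(e_i)$. If $W$ is linear, the formula $W(q)=\mathbf Ew(q\circ Z)$ forces equality here. Each $g(\cdot,v)$ is then affine and nonnegative, and one that vanishes at an interior point vanishes identically. By (7) this $v$ is an optimal constant control.

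Conversely, if the constant $v$ is optimal, (7) and the lower bound on the density give $g(\cdot,v)=0$. By (5) this linear equation determines $w$ up to a constant, and the Poisson equation of $P^v$ supplies a linear solution.

(iii) Write $Z=Z'\circ Z''$ with independent nondegenerate lognormal factors. The function $W_1(z)=\mathbf Ew(z\circ Z'')$ is smooth and concave. The operator $\mathcal D_m=-\sum m_im_jz_iz_j\partial_i\partial_j$ has constant coefficients in logarithmic coordinates, so $\mathcal D_mW(q)=\mathbf E(\mathcal D_mW_1)(q\circ Z')$. The integrand is continuous and nonnegative. Therefore $\mathcal D_mW(q)=0$ if and only if $\mathcal D_mW_1\equiv0$, a condition that does not involve $q$. Homogeneity gives $H(q)q=0$.

(iv) By (5), $g$ depends continuously on $c$ in the uniform norm, so (A.2) is an open condition. For density, take a minimal subset of $V$ over which the minimum in (6) is attained everywhere, and add a small positive constant to the costs of the other controls. This leaves $w$ unchanged and yields (A.2). ∎

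Put $f(i,v)=c(i,v)-c(1,v)$ and $F=\sum_{k<n}f(x_k,v_k)$. Given the observations, $F$ carries the same information as the cost of the first $n$ steps. Let $\hat q_n\in S_\beta$ be the law of $x_n$ given $\mathcal Y_{n-1}$ and $F$. Define

$$\Delta_n(q,\sigma)=\mathbf E[W(q_n)-W(\hat q_n)]-D,\qquad\Delta_n(q)=\sup_\sigma\Delta_n(q,\sigma).\tag{8}$$

By Jensen's inequality, the conditional mean of $W(q_n)-W(\hat q_n)$ given $\mathcal Y_{n-1}$ lies in $[0,K]$. The feedback $u$ has $D=0$, so $0\le\Delta_n(q)\le K$.

**Lemma 2.** *For fixed $\sigma$, the map $q\mapsto\mathbf EW(\hat q_n)$ is Lipschitz on $S_\beta$, with a constant independent of $n$ and $\sigma$. This remains true if $F$ is replaced by any function of $y_0,\dots,y_{n-1}$ and $x_0,\dots,x_{n-1}$.*

**Proof.** Let $A_{y,z}(i,j)$ be the joint density of the observations $y$ and the event $\{F=z,\ x_n=j\}$, given $x_0=i$. By homogeneity, $\mathbf EW(\hat q_n)=\int\sum_zW(qA_{y,z})\,dy$. The rows of $A_{y,z}$ lie in the cone over $S_\beta$, where $\nabla W$ is bounded. The matrix $\int\sum_zA_{y,z}\,dy$ is stochastic, and the claim follows. ∎

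By (7) and Lemma 2, the functions $\Delta_n(\cdot,\sigma)$ are equicontinuous for fixed $n$. Nearly maximizing controls can therefore be chosen piecewise constant in $q$. The same holds for the variants of (8) used below.

**Proposition 1.** *For every $T$,*

$$\min_{S_\beta}\Delta_T\le T(\lambda-\lambda_T)\le\max_{S_\beta}\Delta_T.$$

*If a constant control is optimal, then $\lambda_T=\lambda$.*

**Proof.** Condition on the information available at the start of a period, including the report but not the new observation. The state then has some law $q\in S_\beta$, and until the next report the controller follows some $\sigma$ adapted to the new observations. By (7) the conditional cost of the period is

$$T\lambda+W(q)-\mathbf EW(\hat q_T)-\Delta_T(q,\sigma).$$

Since $\hat q_T$ is the initial law of the next period, the terms containing $W$ telescope. This gives the upper bound. Choosing a nearly maximizing $\sigma$ in each period gives the lower one. If $W$ is linear, then $\Delta_T(q)=0$ for all $q$. ∎

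We shall often fix a *history* $(y_0,\dots,y_{n-1})$, which also fixes the controls. Conditionally on it, $x_n$ has law $q_n$ and $x_n,x_{n-1},\dots,x_0$ is a Markov chain, with

$$\mathbf P(x_k=i\mid x_{k+1}=j,\ \mathcal Y_{n-1})=\frac{\pi_k(i)P^{v_k}(i,j)}{q_{k+1}(j)}\ge\beta\pi_k(i).\tag{9}$$

This chain can be generated using independent coins $\epsilon_k$ with success probability $\beta$. If $\epsilon_k=1$, the state $x_k$ is drawn from $\pi_k$ regardless of $x_{k+1}$. Otherwise the residual kernel is used. It follows that, for $k<l$, the laws of $(x_0,\dots,x_k)$ given two values of $x_l$ are at total variation distance at most

$$(1-\beta)^{l-k}\le\theta^{l-k}.\tag{10}$$

**3. Marked controls and the first order term.** Assume (A.2). Let $V^*$ be the set of controls that attain the minimum in (6) somewhere. The group $\Lambda\subset\mathbb R$ is generated by the numbers $f(i,v)$, $v\in V^*$, and $v$ is marked if some $f(i,v)\notin\Lambda$. No control is marked if $V^*=V$, or if $c(i,v)=a(i)+b(v)$.

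Choose $\delta>0$ and closed balls $O_v\subset S$, $v\in V^*$, such that:

- $g(\cdot,v)\ge\delta$ on $S$ for $v\notin V^*$;
- on $O_v$ we have $\min_i\nu_i\ge\delta$ and $g(\nu,v')\ge\delta$ for $v'\ne v$;
- $\Pi(q,O_v)\ge3\delta$ for $q\in S_\beta$.

Let $M$ count the times $k<n$ with $g_k\ge\delta$, and $N$ those at which a marked control is used. Then $N\le M$ and $\delta\,\mathbf EM\le D$.

Let $[F]$ be the class of $F$ modulo $\Lambda$, and $\tilde q_n$ the law of $x_n$ given $\mathcal Y_{n-1}$ and $[F]$. Put

$$\Gamma_n(q,\sigma)=\mathbf E[W(q_n)-W(\tilde q_n)]-D,\qquad\Gamma_n(q)=\sup_\sigma\Gamma_n(q,\sigma),\tag{11}$$

$$\gamma_n=\min_{S_\beta}\Gamma_n,\qquad G=\sup_n\gamma_n.$$

Again $0\le\Gamma_n(q)\le K$. If no control is marked, then $\tilde q_n=q_n$ and $G=0$. For continuous $\varphi$ on $S_\beta$, let

$$L\varphi(q)=\int\max_{v\ \mathrm{unmarked}}[\varphi(\nu P^v)-g(\nu,v)]\,\Pi(q,d\nu).\tag{12}$$

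The integrand lies between $\min\varphi$ and $\max\varphi$, so $\operatorname{osc}L\varphi\le\theta\operatorname{osc}\varphi$. An unmarked first step does not affect $[F]$, whence $\Gamma_{n+1}\ge L\Gamma_n$. In particular $\gamma_n$ increases to $G$.

**Lemma 3.** *For $1\le m\le n$ and all $q,\sigma$,*

$$\Gamma_n(q,\sigma)\le\gamma_m+K\theta^{m/2}+C\,\mathbf EN/m.\tag{13}$$

*Consequently $|\Gamma_m(q)-G|\le C/m$ on $S_\beta$.*

**Proof.** Let $p_k$ be the probability that $v_k$ is marked. Put $b=n-m$ and fix $t$ with $b<t\le n$.

Revealing separately the classes of the sums over $k<t$ and over $t\le k<n$ can only increase the expectation in (11), by concavity. Revealing the first class amounts to starting the remaining $n-t$ steps from $\tilde q_t$ instead of $q_t$, with the same continuation of $\sigma$. Lemma 2 therefore gives

$$\Gamma_n(q,\sigma)\le\mathbf E\Big[\Gamma_{n-t}(q_t)-\sum_{k<t}g_k\Big]+C\,\mathbf E|\tilde q_t-q_t|.$$

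Given $\mathcal Y_{t-1}$, the first class depends only on the states up to the last marked time before $t$. So (10) yields $\mathbf E|\tilde q_t-q_t|\le2\sum_{k<t}\theta^{t-k}p_k$.

Next let $\varphi_k=L^{t-k}\Gamma_{n-t}$ for $b\le k\le t$, so that $\operatorname{osc}\varphi_k\le K\theta^{t-k}$. By (12),

$$\mathbf E[\varphi_{k+1}(q_{k+1})-g_k]\le\mathbf E\varphi_k(q_k)+p_k\operatorname{osc}\varphi_{k+1}.$$

Since $\varphi_b\le\Gamma_m$, we also have $\max\varphi_b\le\gamma_m+K\theta^{t-b}$. Altogether,

$$\Gamma_n(q,\sigma)\le\gamma_m+K\theta^{t-b}+C\sum_{k<t}\theta^{t-k}p_k.$$

Averaging over $n-m/2<t\le n$ proves (13).

If $\Gamma_n(q,\sigma)\ge0$, then $\mathbf EN\le K/\delta$. Hence $\Gamma_n(q)\le\gamma_m+C/m$ for all $n\ge m$. Taking $n=m$, and then letting $n\to\infty$, gives the two halves of the last assertion. ∎

Call a history *regular* if, for each $v\in V^*$, there are at least $\delta n$ times $k<n$ with $\pi_k\in O_v$ and $v_k=v$. By Azuma's inequality, each $O_v$ is visited at least $2\delta n$ times outside an event of probability $Ce^{-n/C}$. A visit with $v_k\ne v$ is counted in $M$, so

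$$\mathbf P(\text{irregular})\le Ce^{-n/C}+\mathbf P(M\ge\delta n)\le Ce^{-n/C}+CD/n.\tag{14}$$

**Lemma 4.** *On regular histories,*

$$\mathbf E\big(|\hat q_n-\tilde q_n|^4\mid\mathcal Y_{n-1}\big)\le C(1+N)^4n^{-2}.\tag{15}$$

**Proof.** Fix a regular history, with $n$ large. All laws below are conditional on it. Let $U$ be the part of $F$ contributed by marked times, so that $[F]=[U]$. In each possible class choose one possible value of $U$, and let $U^\circ$ be the value chosen in $[U]$. Put $X=(x_n,[F])$ and $Y=F-U^\circ\in\Lambda$. We show that $X$ and $Y$ are nearly independent.

*An independent version of $Y$.* Let $(x',\epsilon')$ be an independent copy of $(x,\epsilon)$. Cut $\{0,\dots,n\}$ between $k$ and $k+1$ whenever $\epsilon_k=\epsilon_k'=1$. Let $I$ be the union of the blocks that contain $n$ or a marked time. Block lengths have geometric tails, so $\mathbf E(\#I)^4\le C(1+N)^4$.

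Given the cuts, the restrictions of $(x,x')$ to the blocks are independent, and each has a law symmetric in the two paths. Exchanging $x$ and $x'$ on $I$ therefore produces another independent pair with the same law. One of the new paths agrees with $x$ on $I$ and so determines $X$. The other, $x''$, equals $x'$ on $I$ and $x$ elsewhere.

Let $Y''$ be the sum of $f(x''_k,v_k)$ over the unmarked times. It is independent of $X$. The difference $Y-Y''$ belongs to $\Lambda$ and is a signed sum of at most $2\#I$ values of $f$. The group generated by all values of $f$ is free abelian of finite rank, and $\Lambda$ is a sublattice of it. Hence $Y-Y''$ is also a signed sum of at most $C\#I$ of the generators $f(p)$, where $p=(i,v)$, $i\ne1$, $v\in V^*$.

*A binomial part.* Assign to each such $p=(i,v)$ at least $n/C$ times $k\ge1$ with $v_k=v$ and $\pi_k\in O_v$. By regularity, the assigned times can be taken distinct and pairwise nonadjacent. At such a time, a draw from $\pi_k$ can be made so that with probability $2\delta$ it is a fair choice between $1$ and $i$. Call the time *free* if $\{k\}$ is a block and this fair choice is used for $x_k$.

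Different assigned times are free independently, each with probability $2\delta\beta^4$. So the numbers $n_p$ of free times all exceed $n/C$ outside an event of probability $Ce^{-n/C}$.

Let $\mathcal G$ be generated by all the randomness except the outcomes of the fair choices at free times. Free times lie outside $I$, and their states influence no other state. Thus $X$ and $Y-Y''$ are $\mathcal G$-measurable, and

$$Y=(\text{a }\mathcal G\text{-measurable term})+\sum_pb_pf(p),\tag{16}$$

where, given $\mathcal G$, the $b_p$ are independent $\operatorname{Bin}(n_p,1/2)$ variables.

*Comparison of laws.* For discrete laws put $d(\mu,\mu')=\|\mu^{1/4}-\mu'^{1/4}\|_{\ell^4}$. This is a metric. Its fourth power is jointly convex, and is comparable, with absolute constants, to $\sum(\mu-\mu')^4/(\mu+\mu')^3$. For $\operatorname{Bin}(l,1/2)$ and its shift by one, the last sum equals

$$2(l+1)^{-4}\,\mathbf E(l+1-2b)^4\le6(l+1)^{-2},\qquad b\sim\operatorname{Bin}(l+1,1/2).$$

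Let $\mu$ and $\mu'$ be the laws of $(X,Y)$ and $(X,Y'')$. Apply the triangle inequality given $\mathcal G$, one generator at a time, and then convexity. We obtain

$$d(\mu,\mu')^4\le C\,\mathbf E\big[(\#I)^4(1+\min_pn_p)^{-2}\big]\le C(1+N)^4n^{-2}.$$

Fix the class $[F]$ and the last coordinate, and let $a,a'\in\mathbb R^s_+$ be the resulting vectors of masses of $\mu,\mu'$, indexed by $x_n$. Then $a=|a|\hat q_n$ and $a'=|a'|\tilde q_n$, so

$$|\hat q_n-\tilde q_n|\le2|a-a'|/\max(|a|,|a'|).$$

Raising this to the fourth power and summing with weights $|a|$ bounds the left side of (15) by $Cd(\mu,\mu')^4$. ∎

Since $\tilde q_n$ is a conditional mean of $\hat q_n$ and $H$ is bounded on $S_\beta$, Lemma 4 gives, on regular histories,

$$0\le\mathbf E\big(W(\tilde q_n)-W(\hat q_n)\mid\mathcal Y_{n-1}\big)\le C(1+N)^2/n.\tag{17}$$

On every history this conditional mean lies in $[0,K]$.

**Theorem 1.** *Under* (A.1) *and* (A.2),

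$$\lambda-\lambda_T=G/T+O(T^{-2}).$$

**Proof.** By concavity and Lemma 3, $\Delta_n(q)\ge\Gamma_n(q)\ge G-C/n$.

For the opposite bound take $\sigma$ with $\Delta_n(q,\sigma)\ge\Delta_n(q)-1/n$. Then $D\le K+1$. Compare $\sigma$ with the control that switches permanently to $u$ when $\sigma$ is about to make its $m$th step with $g_k\ge\delta$. The switch lowers $D$ by at least $\delta\,\mathbf E(M-m+1)^+$. It lowers the expectation in (8) by at most $K\,\mathbf P(M\ge m)$. Hence

$$\delta\,\mathbf E(M-m+1)^+\le K\,\mathbf P(M\ge m)+1/n.$$

Summing over $m=1,\dots,n$ gives $\delta\,\mathbf EM^2/2\le K\,\mathbf EM+1$, so $\mathbf EM^2\le C$. Now (14), (17) and Lemma 3 yield

$$\Delta_n(q,\sigma)\le\Gamma_n(q,\sigma)+C/n\le G+C/n.$$

It remains to apply Proposition 1. ∎

**4. The second order term.** We continue to assume (A.2). Let $r$ be the rank of $\Lambda$. If $r=0$, the costs of the controls in $V^*$ do not depend on the state, so the cheapest of them is an optimal constant control. Then $\lambda_T=\lambda$, and we put $\kappa=0$.

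Suppose that $r\ge1$ and identify $\Lambda$ with $\mathbb Z^r$. The values $f(i,v)$ of unmarked controls become integer vectors, and so does $F$ on $\{N=0\}$. Define

$$\Sigma_n=n^{-1}\operatorname{Cov}(F\mid\mathcal Y_{n-1}),\qquad B_n=\operatorname{Cov}(e_{x_n},F\mid\mathcal Y_{n-1}),$$

omitting the marked terms of $F$ if there are any. These matrices, of sizes $r\times r$ and $s\times r$, are bounded by (10).

Under $u$ the filter is uniformly ergodic, by (5). Let $\bar\pi_k$, $k\in\mathbb Z$, be its stationary version, with controls $\bar v_k$ and predictors $\bar q_k$. Put

$$\bar B_k=\sum_{l<k}\operatorname{Cov}\big(e_{x_k},f(x_l,\bar v_l)\big),$$

where the covariances are those of the backward chain (9) started from $\bar q_k$.

In the next two lemmas the initial law and the control may depend on $n$. We require only that $D\to0$ as $n\to\infty$.

**Lemma 5.** *The pair $(q_n,B_n)$ converges in law to $(\bar q_0,\bar B_0)$. The matrix $\Sigma_n$ converges in probability to a deterministic positive definite matrix $\Sigma$, which does not depend on the initial laws or the controls.*

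**Proof.** By (A.2) and analyticity, the minimizer in (6) is unique almost everywhere. So the set $S(\tau)$ on which two controls have $g\le\tau$ has measure tending to zero with $\tau$. The bound

$$\mathbf P(v_k\ne u(\pi_k))\le\sup_{q\in S_\beta}\Pi(q,S(\tau))+D/\tau$$

shows that its left side tends to zero uniformly in $k<n$.

Let $\psi_k$ be a fixed bounded Borel function of $(\pi_j,v_j)_{k\le j<k+l}$, with stationary mean $\bar\psi$. Compare the control with the one that switches to $u$ at time $k-b$. For fixed $b$ this gives

$$\mathbf E\big|\mathbf E(\psi_k\mid\mathcal Y_{k-b})-\bar\psi\big|\le\theta^b\operatorname{osc}\psi+o(1)$$

uniformly in $b\le k\le n-l$. Since $b$ is arbitrary, $\mathbf E\psi_{n-l}\to\bar\psi$, and the time average of the $\psi_k$ converges to $\bar\psi$ in $L^2$.

By (10), $(q_n,B_n)$ is within $C\theta^l$ of a function of the last $l$ pairs $(\pi_j,v_j)$. The same function approximates $(\bar q_0,\bar B_0)$. This proves the first assertion.

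In $\Sigma_n$, discard the covariances at lags greater than $l$. Compute those between times $k$ and $j\in[k,k+l]$ from the backward chain started from $q_{k+2l}$. Up to an error $Cl\theta^l+Cl^2/n$, the result is the time average of a bounded function of $2l$ consecutive pairs. Letting $n\to\infty$ and then $l\to\infty$ gives the limit $\Sigma$.

Finally, with probability tending to one the history is regular and $N=0$. On such histories (16) gives $t^\top\Sigma_nt\ge|t|^2/C$, because the $f(p)$ span $\mathbb R^r$. ∎

We can now define

$$A=\mathbf E\big[\bar B_0^\top H(\bar q_0)\bar B_0\big],\qquad\kappa=\tfrac12\operatorname{tr}(\Sigma^{-1}A).\tag{18}$$

The number $\kappa$ does not depend on the basis of $\Lambda$. Let $\Omega_n$ be the set of regular histories with $N=0$, and put $J_n=\mathbf E[W(q_n)-W(\hat q_n);\,\Omega_n]$.

**Lemma 6.** *We have $nJ_n\to\kappa$.*

**Proof.** Take any sequence of histories in $\Omega_n$ along which $\Sigma_n\to\Sigma$, and work conditionally on them. We claim that

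$$n\,\mathbf E[W(q_n)-W(\hat q_n)]-\tfrac12\operatorname{tr}\big(\Sigma^{-1}B_n^\top H(q_n)B_n\big)\to0.\tag{19}$$

Both terms are bounded, by (17) and (10), so the lemma follows from (19) and Lemma 5.

For $t\in[-\pi,\pi]^r$ put

$$\varphi(t)=\mathbf Ee^{it\cdot(F-\mathbf EF)},\qquad\chi(t)=\mathbf E\big[(e_{x_n}-q_n)e^{it\cdot(F-\mathbf EF)}\big].$$

In the proof of Lemma 4 we now have $Y=F$, while $Y''$ has the law of $F$ and is independent of $x_n$. Hence $|\chi(t)|=|\mathbf E[e_{x_n}(e^{it\cdot Y}-e^{it\cdot Y''})]|$. Since the $f(p)$ generate $\mathbb Z^r$, we have $\prod_p|\cos(t\cdot f(p)/2)|\le e^{-|t|^2/C}$. Conditioning on $\mathcal G$ and using (16), we get

$$|\varphi(t)|\le e^{-n|t|^2/C}+Ce^{-n/C},\qquad|\chi(t)|\le C|t|e^{-n|t|^2/C}+Ce^{-n/C}.\tag{20}$$

We use Dobrushin's theorem [12] in the following form. Standardized sums of uniformly bounded functions of an array of Markov chains are asymptotically normal if the contraction coefficients stay bounded away from one and the sums of the individual variances tend to infinity. Both conditions hold for every nonzero linear functional of $F$, by (9) and regularity. Therefore

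$$\varphi(t/\sqrt n)\to e^{-t^\top\Sigma t/2}.$$

To treat $\chi$, write $F-\mathbf EF=F_1+F_2+F_3$, where $F_3$ contains the last $l=\lfloor n^{1/5}\rfloor$ centered terms and $F_2$ the preceding $l$. For fixed $t$,

$$\sqrt n\,\chi(t/\sqrt n)=\mathbf E\Big[(e_{x_n}-q_n)e^{it\cdot F_1/\sqrt n}\big(\sqrt n+it\cdot F_2+it\cdot F_3\big)\Big]+O(l^2/\sqrt n).$$

By (10), the first two terms contribute $o(1)$, and the exponential factors out of the third with error $o(1)$. Thus

$$\sqrt n\,\chi(t/\sqrt n)-iB_nt\,e^{-t^\top\Sigma t/2}\to0.$$

Let $\phi$ be the $N(0,\Sigma)$ density, and put $\zeta=(z-\mathbf EF)/\sqrt n$. Fourier inversion, with the domination (20), gives uniformly in $z\in\mathbb Z^r$

$$n^{r/2}\,\mathbf P(F=z)=\phi(\zeta)+o(1),$$

$$n^{(r+1)/2}\,\mathbf E[e_{x_n}-q_n;\,F=z]=B_n\Sigma^{-1}\zeta\,\phi(\zeta)+o(1).$$

Dividing, we find that

$$\sqrt n(\hat q_n-q_n)-B_n\Sigma^{-1}(F-\mathbf EF)/\sqrt n\to0$$

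in probability. By (15) the first term has bounded fourth moments. It follows that $n\operatorname{Cov}(\hat q_n)-B_n\Sigma^{-1}B_n^\top\to0$ and $n\,\mathbf E|\hat q_n-q_n|^3\to0$. Taylor's formula for $W$ now gives (19). ∎

**Theorem 2.** *Under* (A.1) *and* (A.2), $\liminf_{T\to\infty}T^2(\lambda-\lambda_T)\ge\kappa$. *If no control is marked, then*

$$\lim_{T\to\infty}T^2(\lambda-\lambda_T)=\kappa.$$

*If there are marked controls and $G=0$, the same limit holds once an arbitrary constant $\eta>0$ is added to their costs.*

**Proof.** We may assume $r\ge1$. Under $u$ we have $D=0$ and $\Delta_n(q,u)\ge J_n$. Lemma 6 and Proposition 1 give the lower bound.

We prove the other two assertions together, adding $\eta$ to the costs of the marked controls if there are any. This changes none of $\lambda,W,V^*,\Lambda,\kappa$, and it replaces $\Delta_n(q,\sigma)$ by $\Delta_n(q,\sigma)-\eta\,\mathbf EN$. Consider any sequence of initial laws and controls for which this quantity is nonnegative. Then $D\le K$.

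Use (13) with $m=n$ and $\gamma_n=0$. On regular histories with $N\ge1$, bound the conditional mean in (17) by $\min(K,C(1+N)^2/n)\le CN/\sqrt n$. For large $n$ we obtain

$$0\le\Delta_n(q,\sigma)-\eta\,\mathbf EN\le J_n-\tfrac12\eta\,\mathbf EN+K\theta^{n/2}+K\,\mathbf P(\text{irregular}).\tag{21}$$

By (14) and (17), the positive terms on the right are $O(1/n)$, so $\mathbf EN=O(1/n)$. Consequently

$$D\le\mathbf E[W(q_n)-W(\hat q_n)]\le J_n+K\,\mathbf EN+K\,\mathbf P(\text{irregular})=O(1/n).$$

Now Lemma 6 applies, and (14) improves to $\mathbf P(\text{irregular})=O(n^{-2})$. The right side of (21) is therefore at most $(\kappa+o(1))/n$. Proposition 1 completes the proof. ∎

**Proposition 2.** *Assume* (A.1) *and* (A.2). *If no constant control is optimal and $P^v$ is invertible for $v\in V^*$, then $A$ is positive definite and $\kappa>0$.*

**Proof.** Here $r\ge1$. Suppose that $t^\top At=0$, and put

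$$\ell_v(i)=t\cdot f(i,v),\qquad m_k(j)=(\bar B_kt)_j/\bar q_k(j).$$

Then $m_k\in\mathcal N$ almost surely. By Lemma 1, $\mathcal N$ is a proper subspace containing the constants. Choose $a\ne0$ orthogonal to it.

By (9), up to a term independent of $j$,

$$m_{k+1}(j)=\frac{\sum_i\nu_iP^v(i,j)\,(m_k(i)+\ell_v(i))}{\sum_i\nu_iP^v(i,j)},\qquad\nu=\bar\pi_k,\quad v=\bar v_k.\tag{22}$$

The vector $m_k$ is determined by the past, and given the past $\bar\pi_k$ has a positive density. Hence, almost surely and for each $v\in V^*$, the combination of the fractions (22) with coefficients $a_j$ vanishes for almost all $\nu\in O_v$. Being a homogeneous rational function, it vanishes identically.

The denominators are linearly independent forms. So, for $j$ with $a_j\ne0$, the $j$th numerator must be a multiple of its denominator. As $P^v(i,j)>0$, the vector $m_k+\ell_v$ is constant.

By (22), $m_{k+1}$ is then constant, and by stationarity so is $m_k$. Thus $\ell_v$ is constant, and it is zero because $f(1,v)=0$. The vectors $f(i,v)$, $v\in V^*$, generate $\mathbb Z^r$, so $t=0$. ∎

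**Remark.** Formula (18) shows that one reported real number acts as $r$ separate measurements. Treating it as a single Gaussian measurement would give $t^\top At/(2t^\top\Sigma t)$, where $t$ lists the basis of $\Lambda$. Under the assumptions of Proposition 2, this is strictly smaller than $\kappa$ whenever $r\ge2$.

Theorems 1 and 2 and Propositions 1 and 2 together give the following classification.

**Corollary 1.** *Assume* (A.1) *and* (A.2), *and let $P^v$ be invertible for $v\in V^*$. Exactly one of the following holds.*

(a) *A constant control is optimal, and $\lambda_T=\lambda$ for all $T$.*

(b) *$G>0$, and $\lambda-\lambda_T\sim G/T$.*

(c) *$T^2(\lambda-\lambda_T)$ lies between two positive constants for large $T$.*

In case (c) with marked controls, we do not know whether the limit is always $\kappa$ without the surcharge $\eta$ of Theorem 2. Case (b) can be brought about by a control that is useless in the absence of reports.

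**Corollary 2.** *Under the assumptions of Proposition 2, fix $v\in V^*$. Add a control $v'$ with $P^{v'}=P^v$ and $c(i,v')=c(i,v)+\eta_i$, where the $\eta_i>0$ are pairwise incongruent modulo $\Lambda$. Then $\lambda$ is unchanged. If $\max_i\eta_i$ is small enough, $\lambda-\lambda_T\sim G/T$ with $G>0$.*

**Proof.** Equation (6), the group $\Lambda$ and condition (A.2) are unaffected. Put

$$\psi(\nu,v)=W(\nu P^v)-\sum_i\nu_iW(P^v(i,\cdot)).\tag{23}$$

This is positive for interior $\nu$. Otherwise the concave function $W$ would be affine on the full-dimensional simplex spanned by the rows of $P^v$. It would then be linear by analyticity, contrary to Lemma 1(ii).

In problem (11) with $n=1$, use $v'$ on $O_v$ and $u$ elsewhere. When $v'$ is used, $[F]$ identifies $x_0$. Hence

$$G\ge\gamma_1\ge3\delta\Big(\min_{O_v}\psi(\cdot,v)-\max_i\eta_i\Big)>0$$

for small $\eta_i$, with $\delta$ and $O_v$ taken from the original problem. Apply Theorem 1. ∎

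**5. A continuum of controls.** We now drop (A.2) and return to a compact metric $V$. Let $\lambda_T^\circ$ be the infimum of (2) when, in addition to (1), the whole path $x_0,\dots,x_{mT-1}$ is disclosed at each time $mT$.

**Theorem 3.** *Assume* (A.1). *Suppose that, for all $i\ne j$, the function $c(i,\cdot)-c(j,\cdot)$ is constant on no nonempty open subset of $V$. Then $\lambda_T=\lambda_T^\circ$ for every $T$, and*

$$\lambda-\lambda_T=G^\circ/T+O(\theta^T)$$

*for some $G^\circ\ge0$. If all $P^v$ are invertible and no constant control is optimal, then $G^\circ>0$.*

**Proof.** The path and the controls determine the reports, so $\lambda_T^\circ\le\lambda_T$.

Conversely, fix $\eta>0$ and a rule that uses the disclosed paths. When the rule prescribes $v_k$, apply instead the first element $v_k'$ of a fixed dense sequence in $V$ with the following two properties:

- its costs and transition rows are within $\eta2^{-k}$ of those of $v_k$;
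- the $s^{k+1}$ sums $\sum_{l\le k}c(i_l,v_l')$, $i_l\in E$, are distinct.

Given the earlier choices, the second property excludes only finitely many level sets of the functions $c(i,\cdot)-c(j,\cdot)$. These sets are closed and nowhere dense, so $v_k'$ exists.

Each report now determines the past path, and the modified rule can be implemented from (1) and (3). The two systems can be coupled so that their states and observations agree forever with probability at least $1-2\eta$. Their average costs differ by at most $C\eta$, which proves $\lambda_T=\lambda_T^\circ$.

The proof of Proposition 1 applies to $\lambda_T^\circ$ with $\hat q_n=P^{v_{n-1}}(x_{n-1},\cdot)$. The payoff (8) becomes $\mathbf E\psi(\pi_{n-1},v_{n-1})-D$, with $\psi$ as in (23). By dynamic programming, its supremum satisfies $\Delta^\circ_{n+1}=L\Delta^\circ_n$ for $n\ge1$, where the maximum in (12) is now taken over all of $V$.

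The intervals $[\min\Delta_n^\circ,\max\Delta_n^\circ]$ are therefore nested, with lengths at most $K\theta^{n-1}$. They shrink to a point $G^\circ$, which gives the expansion. Finally,

$$G^\circ\ge\inf_{q\in S_\beta}\int\psi(\nu,u(\nu))\,\Pi(q,d\nu).$$

Under the additional assumptions, the integrand is positive in the interior of $S$, as in Corollary 2. The lower bound on the density of $\Pi$ gives $G^\circ>0$. ∎
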